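\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hb}{\widehat{\beta}}

\title{\Large\textbf{A Short Proof of Bootstrap Validity for\\ Stationarity Tests in Reinforcement Learning}}
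\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the three tests of Li, Shi, Wu and Fryzlewicz for the stationarity of the optimal Q-function in offline reinforcement learning. Their main theorem bounds the error of the multiplier bootstrap as the number of trajectories or their length grows. We give one short proof for all three tests. Each score is a predictable vector times a scalar error, so the one-dimensional Skorokhod embedding can replace the high-dimensional martingale central limit theorem. The proof needs no smoothing of the statistics and no matrix concentration inequality. Up to an arbitrarily small power of the sample size, the stochastic term in each bound is at most the square of the original one. We also repair the completeness assumption, which as printed excludes models with two or more actions.
\end{abstract}

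\section{Introduction}\label{sec:intro}
Reinforcement learning \citep[RL; see][]{sutton} studies how to choose actions over time so as to collect a large cumulative reward. Offline methods, such as fitted Q-iteration \citep[FQI,][]{ernst}, pool transitions that were recorded at different times. Pooling is justified when the optimal Q-function does not change. In applications such as mobile health, where treatment effects wear off, this has to be checked.

\citet{lswf}, hereafter LSWF, proposed three cumulative sum (CUSUM) tests for this purpose: an $\ell_1$-type test, a maximum-type test and a normalized maximum-type test. Their main result (Theorem 4.1) shows, with explicit rates, that a multiplier bootstrap approximates the null distribution of each statistic. The proof develops a matrix concentration inequality, expands the FQI iterates in powers of a random matrix, smooths the statistics, and applies the martingale central limit theorem of \citet{bo}. For the $\ell_1$-type test it also assumes that a rescaled bootstrap statistic has a bounded density. We know of no other proof.

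In this paper, we prove the theorem by a shorter route. The simplifications are as follows:
\begin{enumerate}
\item We embed the scalar temporal difference errors in a single Brownian motion. The score and its bootstrap version become stochastic integrals with nearly the same deterministic quadratic variation. One short lemma couples each of them to the same Gaussian law, and the coupling serves all three tests.
\item We treat the sieve bias as a shift in the mean of this Gaussian vector and remove it in total variation. The form of the statistic plays no role in this step.
\item We show that FQI becomes an exact linear contraction after a bounded number of iterations. Frobenius norm bounds are then enough for every random matrix.
\item We obtain anti-concentration for the $\ell_1$-type statistic by a scaling argument, so that no density assumption is needed.
\end{enumerate}
The hypotheses require some care. Remark \ref{rem:conv} records the conventions that we take from the proof of LSWF, and Remark \ref{rem:A3} explains how we state their completeness assumption.

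Each ingredient has a history. The embedding of martingales in Brownian motion is due to Skorokhod and \citet{strassen}. Stopping a martingale and adding a Gaussian term to complete its variance goes back to \citet{dvoretzky}; for vectors, see \citet{bo} and \citet{cmu}. Closest to our coupling are \citet{emz}, who compare the quadratic variations of embedded martingales, and \citet{ms}, who extend that result to partial sums by blocking. In place of blocking we use the Rademacher--Menshov dyadic decomposition; \citet{bk} use Haar coordinates for a related purpose. \citet{susun} prove sharp martingale limit theorems over rectangles, by a much longer argument, and \citet{giessing} studies anti-concentration for general Gaussian suprema. In RL, \citet{hao} justify the bootstrap for fitted Q-evaluation, \citet{hu} exploit margin conditions for FQI, and \citet{wang} give a model-based test of stationarity. Apart from textbook material, our proof uses only the four classical facts stated at the start of Appendix \ref{sec:proofs}.

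Section \ref{sec:setup} describes the data and the tests, Section \ref{sec:theory} states the theorem, and Section \ref{sec:dis} discusses its scope. Appendix \ref{sec:add} examines the completeness assumption. Appendix \ref{sec:proofs} contains the proof.

\section{Problem Formulation}\label{sec:setup}
\subsection{Data}
The data $\cD$ consist of $N$ independent trajectories $(S_{i,t},A_{i,t},R_{i,t})_{0\le t\le T}$ of one infinite-horizon Markov decision process. States lie in $[0,1]^d$, actions lie in $\{0,\dots,m-1\}$, and rewards are uniformly bounded. Write $X_t=(A_t,S_t)$, and let $H_t$ be the history up to and including $S_t$. The model is
\[
\E(R_t\mid H_t,A_t)=r_t(X_t),\qquad S_{t+1}=\mathcal{T}_t(A_t,S_t,\omega_t),
\]
where the noises $\omega_t$ are i.i.d.\ and $\omega_t$ is independent of $(H_t,A_t,R_t)$. Let $p_t(\cdot\mid a,s)$ be the transition density and $w_t$ the density of $X_t$. Limits are taken as $n=NT\to\infty$; either $N$ or $T$ may stay bounded.

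For a discount factor $0<\gamma<1$, put $(\cB_tg)(x)=\E[\max_a g(a,S_{t+1})\mid X_t=x]$. The null hypothesis is that the optimal Q-function is the same function $Q^*$ at all times. The Bellman equation then reads
\begin{equation}\label{eq:bell}
Q^*=r_t+\gamma\cB_tQ^*\qquad\text{for all }t.
\end{equation}
The rewards, the transitions and the behavior policy may still vary with $t$. We write $(X,R,S')$ for a generic transition, and $\pi^*$ for the greedy policy of $Q^*$. The temporal difference error $\delta=R+\gamma\max_aQ^*(a,S')-Q^*(X)$ is bounded, and by \eqref{eq:bell} it has mean zero given $(H_t,A_t)$.

\begin{remark}\label{rem:conv}
As in Appendix B of LSWF, $\gamma$ is fixed and the tested window starts at $T_0=0$; any other fixed $T_0$ reduces to this case by relabeling time. We also make explicit two conventions on which their proof relies. First, $S_0$ has a bounded density. They use this to bound the Gram matrices, and it is automatic if $T_0\ge1$. Second, $\E(R_t^2\mid H_t,A_t)$ depends only on $(t,X_t)$, as it does under the usual definition of a Markov decision process. They use this when they give the quadratic variation a deterministic limit.
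\end{remark}

\subsection{Estimation of the Q-Function}
Take $L$ tensor-product B-splines of a fixed order, at least the smoothness $p$ below, on quasi-uniform knots. Let $\psi(a,s)\in\R^{mL}$ contain their values at $s$ in block $a$, and zeros elsewhere. The basis of LSWF is $\phi=\sqrt L\,\psi$, and we call each $\phi^\top\beta$ a spline. We use the following standard properties \citep{schumaker}. The entries of $\psi$ are nonnegative and sum to one. Each is supported on $O(1)$ adjacent cells of diameter $O(L^{-1/d})$, and only $O(1)$ entries are nonzero on any cell. Functions in a H\"older ball of smoothness $p$ can be approximated uniformly to within $O(L^{-p/d})$.

Let $u$ range over the integers in $(\epsilon T,(1-\epsilon)T)$. Let $\cI$ consist of the time intervals $[0,u)$, $[u,T)$ and $[0,T)$. For a function $h$ of time and the transition, define
\[
\hP_Ih=\frac1{N|I|}\sum_{i=1}^N\sum_{t\in I}h_{i,t},\qquad P_Ih=\E\,\hP_Ih .
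\]
Inside these averages, $\phi$ and $\psi$ are evaluated at $X$. FQI on $I$ starts at $\beta_0=0$ and iterates
\begin{equation}\label{eq:fqi}
\beta_{k+1}=(\hP_I\phi\phi^\top)^{-1}\,\hP_I\big[\phi\,\{R+\gamma\max_a\phi(a,S')^\top\beta_k\}\big].
\end{equation}
It returns $\hb_I=\beta_K$ and $\widehat Q_I=\phi^\top\hb_I$. Let $\widehat\pi_I$ and $\widehat\delta_I$ be the greedy policy and the temporal difference error of $\widehat Q_I$.

\subsection{Test Statistics and the Bootstrap}
Put $\tau_u=\sqrt{u(T-u)}/T$ and $D_u=\widehat Q_{[0,u)}-\widehat Q_{[u,T)}$. The statistics are
\[
\TS_1=\max_u\tau_u\hP_{[0,T)}|D_u(X)|,\quad
\TS_\infty=\max_{u}\sup_x\tau_u|D_u(x)|,\quad
\TS_{\nor}=\max_{u}\sup_x\frac{\tau_u|D_u(x)|}{\widehat\sigma_u(x)}.
\]
Their bootstrap versions $\TS^b_1,\TS^b_\infty,\TS^b_\nor$ replace $D_u$ by $D^b_u=\phi^\top(\hb^b_{[0,u)}-\hb^b_{[u,T)})$, where
\[
\hb^b_I=\hW_I^{-1}\hP_I[\phi\,\widehat\delta_I\,e],\qquad
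\hW_I=\hP_I\big[\phi\,\{\phi-\gamma\phi(\widehat\pi_I(S'),S')\}^\top\big].
\]
The multipliers $e_{i,t}$ are i.i.d.\ standard normal and independent of $\cD$. The normalization is the sandwich estimator $\widehat\sigma_u^2(x)=\mathrm{Var}\{D^b_u(x)\mid\cD\}$.

\section{Consistency of the Test}\label{sec:theory}
We keep the labels of LSWF for the assumptions. All constants are uniform in $t$ and $L$.
\begin{enumerate}
\item[\textbf{A1}] (\textbf{CUSUM statistics}): $\epsilon\asymp\log^{-c_1}n$ for some $c_1\ge0$.
\item[\textbf{A2}] (\textbf{Realizability}): The functions $r_t(a,\cdot)$ lie in a fixed H\"older ball of smoothness $p$.
\item[\textbf{A3}] (\textbf{Completeness}): Uniformly over $\|\beta\|_2\le1$: (i) $\cB_t\phi^\top\beta$ is within $O(L^{-p/d})$ of a spline in the supremum norm; (ii) if $m\ge2$, then $\cB_I\phi^\top\beta$ is within $o(1)$ of a spline in $L^2$, uniformly over $I\in\cI$. Here $\cB_Ig=\sum_{t\in I}w_t\,\cB_tg\big/\sum_{t\in I}w_t$ is the pooled operator.
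\item[\textbf{A4}] (\textbf{Transition}): For some $\rho<1$, $\E\|\mathcal{T}_t(a,s,\omega)-\mathcal{T}_t(a,\tilde s,\omega)\|_2\le\rho\|s-\tilde s\|_2$. The densities $p_t(s'\mid a,s)$ are bounded, and Lipschitz in $s$. The variances $\mathrm{Var}(\delta_t\mid X_t)$ are bounded away from zero.
\item[\textbf{A5}] (\textbf{Behavior policy}): The behavior policy is Markov. For $0\le\gamma'\le\gamma$, the smallest eigenvalue of $\E[\phi(X_t)\phi(X_t)^\top-\gamma'^2\phi_t^+\phi_t^{+\top}]$ is at least a positive constant, where $\phi_t^+=\phi(\pi^*(S_{t+1}),S_{t+1})$.
\item[\textbf{A6}] (\textbf{Optimal policy}): $\pi^*$ is unique.
\item[\textbf{A7}] (\textbf{Optimal Q-function}): $Q^*(\pi^*(s),s)-Q^*(a,s)\ge m_0>0$ whenever $a\ne\pi^*(s)$.
\item[\textbf{A8}] (\textbf{Computation}): $K/\log n\to\infty$.
\item[\textbf{A9}] (\textbf{Basis functions}): $L\asymp n^{c_4}$ with $d/(2p)<c_4<1/4$.
\end{enumerate}

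\begin{remark}\label{rem:A3}
These conditions follow from those of LSWF, and differ from them in two places. In A4 we omit their conditions on the tails of the noise and on smoothness in the noise. Their A3 is part (i) above, with the further demand that the approximating spline have coefficients of Euclidean norm at most one. That demand forces $m=1$ (Section \ref{sec:printed}). So their A3 implies ours, while ours also admits models with several actions.

For such models, their proof uses a stronger form of (ii). Part (ii) holds automatically if the transitions are time-invariant, if $T$ is bounded, or if $\{w_t\}$ is relatively compact in $L^2$. Without it, FQI can diverge even at the population level (Section \ref{sec:example}).
\end{remark}

For $j\in\{1,\infty,\nor\}$, let $\Delta_j=\sup_z|\PP(\TS_j^b\le z\mid\cD)-\PP(\TS_j\le z)|$.

\begin{theorem}[Size]\label{thm:size}
In the setting of Section \ref{sec:setup}, assume A1--A9 and the null hypothesis. For every $\theta>0$, with probability at least $1-O(n^{-1})$,
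\begin{align*}
\Delta_1&=O\big(n^\theta Ln^{-1/4}\big)+O\big(\sqrt n\,L^{-p/d}\big),\\
\Delta_\infty+\Delta_\nor&=O\big(n^\theta L^{1/2}n^{-1/4}\big)+O\big(\sqrt n\,L^{-p/d}\big).
\end{align*}
\end{theorem}

\begin{corollary}[Theorem 4.1 of LSWF]
Under the same conditions, with probability at least $1-O(n^{-1})$,
\begin{align*}
\Delta_1+\Delta_\infty&=O\Big(\frac{L^{1/2}\log^2n}{(1-\gamma)^{3/4}(\epsilon n)^{1/8}}\Big)+O\Big(\frac{L^{-p/d}\sqrt{n\log n}}{(1-\gamma)^2}\Big),\\
\Delta_\nor&=O\Big(\frac{L^{1/4}\log^2n}{(1-\gamma)^{1/4}(\epsilon n)^{1/8}}\Big)+O\Big(\frac{L^{-p/d}\sqrt{n\log n}}{(1-\gamma)^3}\Big).
\end{align*}
\end{corollary}

To deduce the corollary, note that $L^{1/2}n^{-1/8}$ and $L^{1/4}n^{-1/8}$ decay polynomially by A9. The first terms in Theorem \ref{thm:size} are $n^\theta$ times their squares, and the second terms save a factor $\sqrt{\log n}$. For small $\theta$, each of our bounds is therefore of strictly smaller order than the corresponding bound in the corollary. In particular, for every fixed $\gamma$, the corollary holds with implied constants equal to one once $n$ is large.

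\section{Discussion}\label{sec:dis}
The Gaussian approximation rests on one feature of Q-learning: given the current state and action, the score is random only along a known direction. The same feature is present in series regression and in linear policy evaluation. We have treated only the size theorem of LSWF, not their power theorem. We do not claim that our rates are optimal, or that they hold uniformly as $\gamma\to1$.

\appendix
\section{Additional Discussions}\label{sec:add}
This appendix supports Remark \ref{rem:A3}. It is not used in the proof of Theorem \ref{thm:size}.

\subsection{The Completeness Assumption}\label{sec:printed}
Let $\beta$ have entries $L^{-1/2}$ in the block of action $0$ and zeros elsewhere. Then $\|\beta\|_2=1$ and $\cB_t\phi^\top\beta\equiv1$. The constant function $1$ is the spline whose $mL$ coefficients all equal $L^{-1/2}$. By A5 with $\gamma'=0$, any spline uniformly within $o(1)$ of it has coefficient norm $\sqrt m+o(1)$. A bound of one on that norm therefore forces $m=1$.

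In their Section B.3, LSWF approximate the pooled Bellman target by $\phi^\top\beta^{(k)*}$, where $\beta^{(k)*}$ is an average with weights $w_t(a,s)$. These weights depend on $(a,s)$, so the result need not be a spline. Their step amounts to A3(ii) in the supremum norm, with rate $L^{-p/d}$.

If the transitions are time-invariant, then $\cB_I=\cB_0$ and (ii) follows from (i). Suppose instead that the densities $w_t$ at the observed times form a relatively compact set in $L^2$, as they do when $T$ is bounded. By A4, the functions $\cB_t\phi^\top\beta$ with $\|\beta\|_2\le1$ are uniformly bounded and Lipschitz, so they too form a relatively compact set. By Lemma \ref{lem:basic}(i), whose proof does not use A3, the $w_t$ are bounded above and below. The products, averages and quotient that define $\cB_I\phi^\top\beta$ thus preserve relative compactness. On a compact subset of $L^2$, the distance to the splines tends to zero uniformly. This gives (ii).

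\subsection{Divergence of FQI without Pooled Completeness}\label{sec:example}
Take $d=1$, $m=2$, $\gamma=1/2$ and equally spaced knots. We first construct a bounded function with a large weighted projection. Let $h^\circ$ be $\Lambda$ times the alternating sum of the B-splines supported in $[0,1/2]$, with $\Lambda$ fixed so that $\int h^\circ_+\ge9$ for large $L$. On all but $O(1)$ cells, $h^\circ$ either vanishes or is a copy, up to sign, of one polynomial that has a zero in the cell. Hence $E=\{|h^\circ|\le1/2\}$ contains a fixed fraction of each such cell.

For $0<\eta<1$, put $\chi=h^\circ1_E$ and $w=(1_E+\eta1_{E^c})/8$. The spline projection $h$ of $\chi$ in $L^2(w)$ satisfies $\int w(h-h^\circ)^2\le\int w(\chi-h^\circ)^2\le\eta\Lambda^2/8$. Use the equivalence of norms for polynomials on the regular cells, and Cauchy--Schwarz on the others. This gives $\int|h-h^\circ|\le C_\Lambda(\sqrt\eta+L^{-1/2})\le1$ for a small fixed $\eta$ and large $L$. Thus $f(s)=\frac12\mathrm{sign}(\frac12-s)$ satisfies $\int fh_+\ge4$.

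Let $S_0$ be uniform. Let the next state have density $1$ under action $0$, and $1+(-1)^tf$ under action $1$. Choose the behavior policy so that $w_t(1,\cdot)=w\,\{1+(-1)^t\chi\}$. Set $Q^*(a,s)=16s-a$ and define the rewards by \eqref{eq:bell}. The state densities stay within $3/32$ of one, and $\eta/16\le w_t(1,\cdot)\le3/16$. So A2 and A4--A7 hold. So does A3(i), because $\cB_tg$ is constant in $s$.

On an interval of even length, $\cB_Ig(1,\cdot)=\int v+\chi\int fv$ with $v=\max_ag(a,\cdot)$. Run \eqref{eq:fqi} with $P_I$ in place of $\hP_I$. The $k$th iterate equals $Q^*(a,s)+a\,\lambda_kh(s)$ plus a constant, where
\[
\lambda_1=1,\qquad \lambda_{k+1}=\tfrac12\int f\,(\lambda_kh-1)_+\ge2\lambda_k-\tfrac14 .
\]
The iterates diverge. To obtain a single process, take $N=1$ and a rapidly increasing sequence $T_j$, and use on $[T_{j-1},T_j)$ the pair $(w,\chi)$ built for the value of $L$ at $T=T_j$.

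\section{Proofs}\label{sec:proofs}
Positive constants $c,C$, and those implied by $\lesssim$, may depend on $\gamma$ and on the constants in the assumptions. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For functions and arrays, $\|\cdot\|_\infty$ is the supremum of the absolute values.

An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-C})$ for every $C$. Following \citet{eky}, we write $U\prec a$ if, for every $\theta>0$, $U\le n^\theta a$ w.h.p. All such bounds are uniform in their indices, so they survive a maximum over polynomially many indices. A conditionally centered Gaussian variable with conditional variance $\prec a^2$ has absolute value $\prec a$. Put
\[
\kappa=L/\sqrt n .
\]
By A1 and A9, for large $n$,
\begin{equation}\label{eq:rates}
1/\epsilon\prec1,\qquad L^{-p/d}\le n^{-1/2},\qquad \kappa L\le n^{-c},\qquad\text{and hence}\quad\kappa\sqrt L\le\sqrt\kappa .
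\end{equation}

We use four classical facts.
\begin{enumerate}
\item[\textbf{F1}] \citep{burk}. For $q\ge2$, martingale differences $d_k$ in a Hilbert space satisfy $\|\sum_kd_k\|_{L^q}\le C_q(\sum_k\|d_k\|_{L^q}^2)^{1/2}$, where $C_q$ depends only on $q$. By Markov's inequality, a sum of $O(n)$ differences with $\|d_k\|_{L^q}=O_q(M)$ for every $q$ has norm $\prec M\sqrt n$.
\item[\textbf{F2}] \citep[Chapter 14]{kall}. A centered law on $[-C,C]$ is a mixture of centered laws on at most two points of $[-C,C]$, and the mixture can be chosen measurably. The exit time $\mathsf t$ of a Brownian motion $B$ from a bounded interval around zero has all moments finite, with $\E B_{\mathsf t}=0$ and $\E\mathsf t=\E B_{\mathsf t}^2$.
\item[\textbf{F3}] (Nazarov's inequality; \citealp[Lemma A.1]{cck}). The maximum of $k$ centered, jointly Gaussian variables with variances at least $\sigma^2$ falls in a given interval of length $\eta$ with probability at most $(\eta/\sigma)(\sqrt{2\log k}+2)$.
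\item[\textbf{F4}] \citep[Theorems 5.6 and 4.19]{blm}. Let $\mathsf g\sim\cN(0,\Id_k)$. If $f$ is $M$-Lipschitz, then $\PP\{f(\mathsf g)\le\E f(\mathsf g)-x\}\le e^{-x^2/(2M^2)}$ for $x>0$. By Pinsker's inequality, the law of $\mathsf g$ is within total variation distance $\|\nu\|_2$ of the law of $\mathsf g+\nu$, and within $(\lambda-1)\sqrt k$ of the law of $\mathsf g/\lambda$ for $\lambda\ge1$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:size}}
We first state four lemmas, which are proved in Sections \ref{sec:pf12}--\ref{sec:pf4}. With $\phi^+=\phi(\pi^*(S'),S')$, define
\[
\Sigma_I=P_I\phi\phi^\top,\quad\Sigma_I^+=P_I\phi^+\phi^{+\top},\quad W_I=P_I\phi(\phi-\gamma\phi^+)^\top,\quad\Omega_I=P_I\delta^2\phi\phi^\top .
\]
A subscript $t$ stands for $I=\{t\}$.

\begin{lemma}\label{lem:basic}
(i) We have $c\le w_t\le C$ almost everywhere, and the eigenvalues of $\Sigma_t$ and $\Omega_t$ lie in $[c,C]$. (ii) The laws of $X_{t+k}$ given any two values of $S_t$ are within $Ce^{-ck}$ in total variation. (iii) Some spline $g^*=\phi^\top\beta^*$ satisfies $\|g^*-Q^*\|_\infty\lesssim L^{-p/d}$.
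\end{lemma}

\begin{lemma}\label{lem:conc}
Let $I\in\cI$. (i) Let $h$ be a Hilbert-valued function of time and the transition, with $\|h\|\le M$, whose conditional mean given $(H_t,A_t)$ depends only on $(t,X_t)$. Then
\[
\|(\hP_I-P_I)h\|\prec M/\sqrt n .
\]
In particular, replacing $P_I$ by $\hP_I$ changes each of the four matrices above by $\prec\kappa$ in Frobenius norm. (ii) Moreover,
\[
\sup_{\|\beta\|_1\le1}\big|(\hP_I-P_I)|\psi^\top\beta|\big|\prec n^{-1/2},\qquad
\sup_{\|\beta\|_1\le1}\big\|(\hP_I-P_I)[\phi\max_a\phi(a,S')^\top\beta]\big\|_2\prec\kappa .
\]
\end{lemma}

\begin{lemma}\label{lem:fqi}
For $I\in\cI$, the matrices $W_I$ and $W_I^{-1}$ have bounded norm, and $\|\hW_I^{-1}-W_I^{-1}\|_2\prec\kappa$. Let $\zeta=\gamma(g^*-Q^*)(\pi^*(S'),S')-(g^*-Q^*)(X)$. Then
\[
\sqrt n\,\|\hb_I-\beta^*\|_2\prec\sqrt L,\qquad
\sqrt n\,\big\|\hb_I-\beta^*-W_I^{-1}(\hP_I\phi\delta+P_I\phi\zeta)\big\|_2\prec\kappa\sqrt L .
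\]
\end{lemma}

\begin{lemma}\label{lem:complete}
Let $B$ be a scalar Brownian motion, $v$ a bounded predictable vector process and $\mathsf t$ a finite stopping time. Put $\xi=\int_0^{\mathsf t}v_r\,dB_r$ and $V=\int_0^{\mathsf t}v_rv_r^\top dr$. Let $\Gamma\succeq0$ be deterministic and $\eta>0$. On an extension of the probability space there is $\xi^*\sim\cN(0,\Gamma)$ such that, for all deterministic $\nu$ and $x>0$,
\[
\PP\big\{|\nu^\top(\xi-\xi^*)|>3\eta x\|\nu\|_2,\ \|V-\Gamma\|_2\le\eta^2\big\}\le4e^{-x^2/2}.
\]
\end{lemma}

The proof has four steps. Step 1 reduces each statistic to a deterministic seminorm of a linear array. Step 2 couples this array, and its bootstrap version, to a Gaussian array. Step 3 proves anti-concentration. Step 4 removes the bias and combines the bounds. Fix $\theta>0$.

\medskip\noindent\textbf{Step 1}. For $y=(y_t)_{0\le t<T}$ with $y_t\in\R^{mL}$, define the array $Z(y)=(Z_u(y))_u$ by
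\[
Z_u(y)=\tau_u\Big(\frac Tu\,W_{[0,u)}^{-1}\sum_{t<u}y_t-\frac T{T-u}\,W_{[u,T)}^{-1}\sum_{t\ge u}y_t\Big).
\]
We apply this linear map to the score, its bootstrap version and the bias,
\[
Y_t=\frac1{\sqrt n}\sum_i\phi(X_{i,t})\delta_{i,t},\qquad
Y^b_t=\frac1{\sqrt n}\sum_i\phi(X_{i,t})\delta_{i,t}e_{i,t},\qquad
\mu_t=\frac N{\sqrt n}\,\E[\phi(X_t)\zeta_t],
\]
and to a sequence $G$ of independent vectors $G_t\sim\cN(0,\Omega_t/T)$. The covariance of $Z_u(G)$ is
\begin{equation}\label{eq:Cu}
C_u=\frac{T-u}T\,W_{[0,u)}^{-1}\Omega_{[0,u)}W_{[0,u)}^{-\top}+\frac uT\,W_{[u,T)}^{-1}\Omega_{[u,T)}W_{[u,T)}^{-\top}.
\end{equation}
Its eigenvalues lie in $[c,C]$ by Lemmas \ref{lem:basic} and \ref{lem:fqi}. Since $c\le\|\psi\|_2\le1$, we also have $\psi^\top C_u\psi\asymp1$.

Let $\hZ_u=\sqrt n\,\tau_u(\hb_{[0,u)}-\hb_{[u,T)})$, and define $\hZ^b_u$ in the same way from $\hb^b$. Then
\begin{equation}\label{eq:lin}
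\|\hZ-Z(Y+\mu)\|_\infty\prec\kappa\sqrt L,\qquad\|\hZ^b-Z(Y^b)\|_\infty\prec\kappa .
\end{equation}
The first bound follows from Lemma \ref{lem:fqi}. For the second, the same lemma gives $\max|\widehat\delta_I-\delta|\le2\|\widehat Q_I-Q^*\|_\infty\prec\kappa$. Given $\cD$, each coordinate of $\hZ^b-Z(Y^b)$ is centered Gaussian. W.h.p., its variance is at most
\[
C\epsilon^{-1}\max_{I\in\cI}\|\hP_I\phi\phi^\top\|_2\big(\max|\widehat\delta_I-\delta|^2+\|\hW_I^{-1}-W_I^{-1}\|_2^2\big)\prec\kappa^2 .
\]
This proves \eqref{eq:lin}. The covariance $\widehat C_u$ of $\hZ^b_u$ given $\cD$ is \eqref{eq:Cu} with $\hW_I$ and $\hP_I\widehat\delta_I^2\phi\phi^\top$ in place of $W_I$ and $\Omega_I$. The same estimates and Lemma \ref{lem:conc}(i) give $\|\widehat C_u-C_u\|_2\prec\kappa$.

Let $F$ be any one of the three seminorms
\begin{gather*}
F_1(z)=\max_uP_{[0,T)}|\psi^\top z_u|,\qquad
F_\infty(z)=\max_u\sup_x|\psi(x)^\top z_u|,\\
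F_\nor(z)=\max_u\sup_x\frac{\tau_u|\psi(x)^\top z_u|}{\{\psi(x)^\top C_u\psi(x)\}^{1/2}} .
\end{gather*}
Each satisfies $F(z)\lesssim\|z\|_\infty$. Define $\widehat F$ by substituting $\hP$ and $\widehat C_u$. The values $\widehat F(\hZ)$ are exactly $\sqrt{n/L}\,\TS_1$, $\sqrt{n/L}\,\TS_\infty$ and $\TS_\nor$, and the values $\widehat F(\hZ^b)$ are their bootstrap versions. Furthermore,
\[
\sup_{\|z\|_\infty\le1}|\widehat F(z)-F(z)|\prec\kappa .
\]
For $F_1$ this follows from Lemma \ref{lem:conc}(ii) and $\|z_u\|_1\le mL$. For $F_\nor$ it follows from the bound on $\widehat C_u-C_u$. Since $\|\hZ\|_\infty\prec\sqrt L$ and $\|\hZ^b\|_\infty\prec1$, we conclude from \eqref{eq:rates} and \eqref{eq:lin} that
\begin{equation}\label{eq:step1}
|\widehat F(\hZ)-F(Z(Y+\mu))|\prec\sqrt\kappa,\qquad|\widehat F(\hZ^b)-F(Z(Y^b))|\prec\sqrt\kappa .
\end{equation}

\medskip\noindent\textbf{Step 2}. Let $\mathsf Hy$ be the vector that stacks the sums $\sum_{t\in J}y_t$ over all dyadic intervals $J=[j2^l,(j+1)2^l)\subseteq[0,T)$. Put $\ell=1+\log_2T$. Each time lies in at most $\ell$ dyadic intervals, and each $I\in\cI$ is a disjoint union of at most $2\ell$ of them. Hence every coordinate of $Z(y)$ has the form
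\begin{equation}\label{eq:nu}
\nu^\top\mathsf Hy,\qquad\text{with $\nu$ deterministic and }\|\nu\|_2\lesssim\sqrt\ell/\epsilon\prec1 .
\end{equation}
List the pairs $(i,t)$ lexicographically as $k=1,\dots,n$. Then
\[
\mathsf HY=\sum_kv_k\delta_k,\qquad\mathsf HY^b=\sum_kv_k\delta_ke_k .
\]
Here $v_k$ equals $\phi(X_k)/\sqrt n$ in the blocks $J$ that contain the time of observation $k$, and is zero elsewhere. Thus $\|v_kv_k^\top\|_F\le\ell L/n$. The matrix $\Gamma=\sum_k\E\,\delta_k^2v_kv_k^\top$ is the covariance of $\mathsf HG$, and Lemma \ref{lem:conc}(i) gives
\begin{equation}\label{eq:qv}
\Big\|\sum_k\delta_k^2v_kv_k^\top-\Gamma\Big\|_F\prec\kappa .
\end{equation}

Consider the bootstrap first, and write $e_k=B_k-B_{k-1}$. Given $\cD$, the vector $\mathsf HY^b$ is a stochastic integral whose quadratic variation is the sum in \eqref{eq:qv}.

For the score, note that $\delta_k$ is bounded and is centered given $(X_1,\delta_1,\dots,\delta_{k-1},X_k)$. We build a copy of the sequence $(X_k,\delta_k)_k$ from a Brownian motion $B$ and independent uniform variables, which we include in the initial $\sigma$-field. Start at $\mathsf t_0=0$. At stage $k$, use fresh uniform variables to draw $X_k$ from its conditional law, and then to draw a two-point law from the mixture in F2 for the conditional law of $\delta_k$. Let $\mathsf t_k$ be the first time from $\mathsf t_{k-1}$ onward at which $B-B_{\mathsf t_{k-1}}$ hits one of the two points. Set $\delta_k=B_{\mathsf t_k}-B_{\mathsf t_{k-1}}$. The resulting sequence has the required law.

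Now $\mathsf HY$ is the integral against $B$ of the process equal to $v_k$ on $(\mathsf t_{k-1},\mathsf t_k]$. Its quadratic variation is $V=\sum_k(\mathsf t_k-\mathsf t_{k-1})v_kv_k^\top$. By F2, the variables $\mathsf t_k-\mathsf t_{k-1}-\delta_k^2$ are martingale differences. Their moments are bounded, by comparison with the exit time from $[-C,C]$. So F1 and \eqref{eq:qv} give $\|V-\Gamma\|_F\prec\kappa$.

Apply Lemma \ref{lem:complete} to each of the two integrals, with $\eta^2=n^\theta\kappa$ and $x=\log n$. Take a union bound over the at most $mLT$ vectors in \eqref{eq:nu}. We obtain couplings under which, w.h.p.,
\begin{equation}\label{eq:step2}
\|Z(Y)-Z^*\|_\infty\le n^\theta\sqrt\kappa,\qquad\|Z(Y^b)-Z^{b*}\|_\infty\le n^\theta\sqrt\kappa .
\end{equation}
Here $Z^*$ has the law of $Z(G)$, and $Z^{b*}$ has that law conditionally on $\cD$.

\medskip\noindent\textbf{Step 3}. Put $A_F=\sqrt L$ for $F=F_1$, and $A_F=1$ otherwise. We show that, for $\eta\ge1/n$,
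\begin{equation}\label{eq:anti}
\sup_z\PP\{z<F(Z(G))\le z+\eta\}\lesssim n^\theta A_F\,\eta .
\end{equation}

Both $F_\infty(Z(G))$ and $F_\nor(Z(G))$ are suprema of variables $\nu^\top Z_u(G)$, where $\nu$ has $O(1)$ nonzero entries and $c\sqrt\epsilon\le\|\nu\|_2\le C$. For each $u$, these vectors contain an $n^{-2}$-net of polynomial size. Passing to the nets changes the supremum by at most $1/n$ w.h.p. By F3, the probability in \eqref{eq:anti} is then $O(\eta\sqrt{\epsilon^{-1}\log n})$, as required.

For $F_1$, fix one $u$. The map $z_u\mapsto P_{[0,T)}|\psi^\top z_u|$ is $O(L^{-1/2})$-Lipschitz, because $P_{[0,T)}\psi\psi^\top=\Sigma_{[0,T)}/L$. Its mean at $Z_u(G)$ is at least a constant $2c_0>0$, because $\psi^\top C_u\psi\ge c$. By F4,
\begin{equation}\label{eq:low}
\PP\{F_1(Z(G))\le c_0\}\le e^{-cL}.
\end{equation}

Next, let $J_0=\lceil n^\theta\rceil$ and consider the grid of times $\lfloor jT/J_0\rfloor$, $0\le j\le J_0$. Write $G=G'+G''$, where $G'$ is the conditional mean of $G$ given its partial sums at the grid times. The two parts are independent, and $G'$ is a linear function of a standard normal vector $\mathsf g$ of dimension at most $mLJ_0$. The partial sums of $G''$ vanish on the grid, and every $u$ is within $T/J_0$ of the preceding grid time. Since $\mathrm{Cov}(G'')\preceq\mathrm{Cov}(G)$, every partial sum of $G''$ has covariance at most $(C/J_0)\Id$. Therefore $\|Z(G'')\|_\infty\prec J_0^{-1/2}$, and $F_1(Z(G''))\le c_0/2$ w.h.p.

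Condition on such a value of $G''$. Then $F_1(Z(G))=f(\mathsf g)$ for a convex function $f$ with $f(0)\le c_0/2$. Let $z\ge c_0$ and $\lambda=1+2\eta/c_0$. If $f(\mathsf g)\le z+\eta$, convexity gives
\[
f(\mathsf g/\lambda)\le\frac{z+\eta+(\lambda-1)c_0/2}{\lambda}=\frac{z+2\eta}\lambda\le z .
\]
By F4,
\[
\PP\{z<f(\mathsf g)\le z+\eta\}\le\PP\{f(\mathsf g/\lambda)\le z\}-\PP\{f(\mathsf g)\le z\}\lesssim\eta\sqrt{LJ_0}.
\]
The case $z<c_0$ follows from the case $z=c_0$ and \eqref{eq:low}. This proves \eqref{eq:anti}.

\medskip\noindent\textbf{Step 4}. Since $|\zeta|\lesssim L^{-p/d}$, Cauchy--Schwarz gives $\|\E\phi(X_t)\zeta_t\|_2\lesssim L^{-p/d}$. By F4, the total variation distance between the laws of $G+\mu$ and $G$ is at most
\begin{equation}\label{eq:tv}
\Big(\sum_{t<T}T\mu_t^\top\Omega_t^{-1}\mu_t\Big)^{1/2}\lesssim\sqrt n\,L^{-p/d}.
\end{equation}

Let $\Psi$ be the distribution function of $F(Z(G))$, and put $\eta=Cn^\theta\sqrt\kappa$. By \eqref{eq:step1} and \eqref{eq:step2}, w.h.p.\ $\widehat F(\hZ)$ is within $\eta$ of $F(Z^*+Z(\mu))$, which has the law of $F(Z(G+\mu))$. By \eqref{eq:tv} and \eqref{eq:anti},
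\[
\sup_z|\PP\{\widehat F(\hZ)\le z\}-\Psi(z)|\lesssim n^{2\theta}A_F\sqrt\kappa+\sqrt n\,L^{-p/d}.
\]
Likewise, $\widehat F(\hZ^b)$ is within $\eta$ of $F(Z^{b*})$ except with probability $O(n^{-2})$. By Markov's inequality, the conditional probability of this exception is at most $1/n$, outside a set of data of probability $O(n^{-1})$. Outside that set, \eqref{eq:anti} gives
\[
\sup_z|\PP\{\widehat F(\hZ^b)\le z\mid\cD\}-\Psi(z)|\lesssim n^{2\theta}A_F\sqrt\kappa .
\]
Since $\sqrt\kappa=L^{1/2}n^{-1/4}$ and $\theta$ is arbitrary, the last two displays prove the theorem.\qed

\subsection{Proof of Lemmas \ref{lem:basic} and \ref{lem:conc}}\label{sec:pf12}
\textbf{Densities}. Every $S_t$ has a bounded density, so $w_t\le C$. Jensen's inequality gives $(\phi^\top\beta)^2\le L\sum_j\psi_j\beta_j^2$, and $\int\psi_j\lesssim1/L$. Hence $\Sigma_t\preceq C\,\Id$. The lower bound on $\Sigma_t$ is A5 with $\gamma'=0$. The bounds on $\Omega_t$ follow because $\E(\delta_t^2\mid X_t)\asymp1$. Given $(a,s)$, choose $j$ with $\psi_j(a,s)>0$. Its support lies in a cube $U$ centered at $s$ with volume of order $1/L$, and $c\le\E\phi_j^2(X_t)\le L\int_Uw_t(a,\cdot)$. Letting $L\to\infty$, Lebesgue's differentiation theorem gives $w_t\ge c$ almost everywhere.

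\smallskip\noindent\textbf{Mixing}. By these density bounds, the behavior policy selects action $0$ with probability at least $c$, after modification on a null set of states. Run two copies of the process from any two states, using action $0$ and the same noise. By A4, their expected distance after $k$ steps is at most $\rho^k\sqrt d$. Because the transition density is Lipschitz, their laws after one more step are within $C\rho^k$ in total variation. Fix $k$ so that this is at most $1/2$. Under the behavior policy, the two laws after $k+1$ steps then share mass at least $c^{k+1}/2$. Iterating this Doeblin bound proves Lemma \ref{lem:basic}(ii).

\smallskip\noindent\textbf{Approximation}. Let $g^*$ be a best uniform spline approximation to $Q^*$, with error $\alpha$. Then $\|g^*\|_\infty\le2\|Q^*\|_\infty$, so $\|\beta^*\|_2\lesssim1$. By \eqref{eq:bell}, $Q^*$ is within $\gamma\alpha$ of $r_0+\gamma\cB_0g^*$. By A2, A3(i) and the positive homogeneity of $\cB_0$, the latter is within $CL^{-p/d}$ of a spline. Thus $\alpha\le\gamma\alpha+CL^{-p/d}$, which proves Lemma \ref{lem:basic}(iii).

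\smallskip\noindent\textbf{Concentration}. Reveal the trajectories one after another, each in the order $X_0$, $(R_0,X_1)$, $(R_1,X_2)$, and so on. By Lemma \ref{lem:basic}(ii), each step changes the conditional mean of the summand $k$ times ahead by at most $CMe^{-ck}$, and it does not affect other trajectories. The Doob martingale of $\sum_i\sum_{t\in I}h_{i,t}$ therefore has at most $2n$ increments, each of norm $O(M)$. Now F1 and $N|I|\ge\epsilon n$ give Lemma \ref{lem:conc}(i). For the four matrices, $M\lesssim L$. The condition on conditional means holds for $\delta^2$ by Remark \ref{rem:conv}, since $R_t$ and $S_{t+1}$ are independent given $(H_t,A_t)$.

For part (ii), split the first function according to the cell containing $S$, and the second according to the cell containing $S'$. Each piece depends on a subvector of $\beta$ with $O(1)$ entries. In the supremum norm of this subvector, the piece is positively homogeneous and $M$-Lipschitz, with $M=1$ and $M=L$ respectively. Apply (i) on a $1/n$-net of the unit sphere for each subvector; these nets have polynomial size. Uniformly in $\beta$, the deviation of each piece is $\prec M/\sqrt n$ times the norm of its subvector. These norms sum to $O(\|\beta\|_1)$.\qed

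\subsection{Proof of Lemma \ref{lem:fqi}}
We drop the subscript $I$ from matrices and averages. Let $\hS$, $\hS^+$ and $\widetilde W$ be $\Sigma$, $\Sigma^+$ and $W$ with $\hP$ in place of $P$. By A5 and Lemmas \ref{lem:basic} and \ref{lem:conc},
\begin{equation}\label{eq:gap}
c\,\Id\preceq\Sigma-\gamma^2\Sigma^+\preceq\Sigma\preceq C\,\Id,
\end{equation}
and w.h.p.\ the same holds for $\hS$ and $\hS^+$. By Cauchy--Schwarz, $\|W\|_2\lesssim1$. The inequality $2x(x-y)\ge x^2-y^2$ gives $2\nu^\top W\nu\ge\nu^\top(\Sigma-\gamma^2\Sigma^+)\nu$. Hence $\|W^{-1}\|_2\lesssim1$ and $\|\widetilde W^{-1}-W^{-1}\|_2\prec\kappa$.

\smallskip\noindent\textbf{Identification of the policy}. We show that, w.h.p., the iterate $g_k=\phi^\top\beta_k$ has greedy policy $\pi^*$ for all $k\ge k_0$, where $k_0$ is a constant. If $m=1$, take $k_0=0$. Otherwise, define
\[
\cK g=Q^*+\gamma(\cB_Ig-\cB_IQ^*),\qquad\Pi g=\phi^\top\Sigma^{-1}P[\phi\,g(X)].
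\]
By \eqref{eq:bell}, the population version of an FQI step is $g\mapsto\Pi\cK g$. Also $\cK Q^*=Q^*$. Since the transition densities are bounded,
\begin{equation}\label{eq:K}
\|\cK g-\cK g'\|_\infty\le\min\{\gamma\|g-g'\|_\infty,\ C\|g-g'\|_{L^2}\}.
\end{equation}

The projection $\Pi$ is bounded in the supremum norm, by the band matrix argument of \citet{demko}. Indeed, expand $\Sigma^{-1}=C^{-1}\sum_{j\ge0}(\Id-\Sigma/C)^j$. By local support, each row of the $j$th power has $O((j+1)^d)$ nonzero entries, each at most $(1-c/C)^j$ in absolute value. So $\Sigma^{-1}$ has bounded absolute row sums. As $\|P[\phi g]\|_\infty\lesssim L^{-1/2}\|g\|_\infty$ and $\|\phi\|_1=\sqrt L$, we get $\|\Pi g\|_\infty\le C\|g\|_\infty$. In particular, $\|\Pi Q^*-Q^*\|_\infty\lesssim\|g^*-Q^*\|_\infty=o(1)$.

Put $x_k=\|g_k-Q^*\|_\infty$ and $y_k=\|\cK g_k-Q^*\|_\infty$. Then $\|\beta_k\|_2\lesssim1+x_k$ and $\|\beta_k\|_1\lesssim\sqrt L(1+x_k)$. Lemma \ref{lem:conc} and $\|\phi\|_2\le\sqrt L$ give the first of the bounds
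\[
\sup_k\frac{\|g_{k+1}-\Pi\cK g_k\|_\infty}{1+x_k}\prec\kappa L,\qquad
\sup_k\frac{\|\Pi\cK g_k-\cK g_k\|_{L^2}}{1+x_k}=o(1).
\]
The second follows from A3(ii) after replacing $Q^*$ by $g^*$ in $\cK$, because $\Pi$ is an orthogonal projection for a norm equivalent to that of $L^2$. By \eqref{eq:rates} and \eqref{eq:K}, w.h.p.\ and for all $k$,
\begin{align*}
x_{k+1}&\le\|\Pi(\cK g_k-Q^*)\|_\infty+o(1)(1+x_k)\le C_0\,y_k+o(1)(1+x_k),\\
y_{k+1}&\le\|\cK\cK g_k-\cK Q^*\|_\infty+C\|g_{k+1}-\cK g_k\|_{L^2}\le\gamma y_k+o(1)(1+x_k),
\end{align*}
for a constant $C_0$. Thus $z_k=y_k+(1-\gamma)x_k/(2C_0)$ satisfies $z_{k+1}\le\frac{1+\gamma}2z_k+o(1)$, with $z_0\lesssim1$. It follows that $x_k<m_0/2$ for all $k$ beyond a constant $k_0$. By A6 and A7, the greedy policy is then $\pi^*$. In particular, $\hW=\widetilde W$ w.h.p.

\smallskip\noindent\textbf{Linear phase}. For $k\ge k_0$, the recursion \eqref{eq:fqi} is affine. Its fixed point is the least-squares temporal difference estimator $\widetilde\beta=\widetilde W^{-1}\hP\phi R$, and we use the projection argument familiar from \citet{tvr}. With $\nu_k=\beta_k-\widetilde\beta$, the function $\phi^\top\nu_{k+1}$ is the least squares fit to $\gamma\phi^{+\top}\nu_k$. By the empirical form of \eqref{eq:gap},
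\[
\nu_{k+1}^\top\hS\nu_{k+1}\le\gamma^2\nu_k^\top\hS^+\nu_k\le(1-c)\,\nu_k^\top\hS\nu_k .
\]
Since $\|\nu_{k_0}\|_2\lesssim1$, A8 gives $\|\hb-\widetilde\beta\|_2\le1/n$ w.h.p.

Finally, we have the identity $\widetilde\beta-\beta^*=\widetilde W^{-1}\hP[\phi(\delta+\zeta)]$. As $P\phi\delta=0$, Lemma \ref{lem:conc}(i) and Cauchy--Schwarz give
\[
\|\hP\phi\delta\|_2\prec\sqrt{L/n},\qquad\|(\hP-P)\phi\zeta\|_2\prec L^{-p/d}\sqrt{L/n},\qquad\|P\phi\zeta\|_2\lesssim L^{-p/d}.
\]
Both claims now follow from $\|\widetilde W^{-1}-W^{-1}\|_2\prec\kappa$ and $L^{-p/d}\le n^{-1/2}\le\kappa$.\qed

\subsection{Proof of Lemma \ref{lem:complete}}\label{sec:pf4}
Let $\Gamma'=\Gamma+\eta^2\Id$, and let $\xi_r$ and $V_r$ be the two integrals up to time $r$. Stop at $\sigma=\mathsf t\wedge\inf\{r:V_r\not\preceq\Gamma'\}$. By continuity, $V_\sigma\preceq\Gamma'$. By It\^o's formula, $\exp(\mathrm i\nu^\top\xi_r+\nu^\top V_r\nu/2)$ stopped at $\sigma$ is a bounded martingale, so its terminal value has mean one. For an independent standard normal vector $\mathsf g$, it follows that
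\[
\E\exp\big[\mathrm i\nu^\top\{\xi_\sigma+(\Gamma'-V_\sigma)^{1/2}\mathsf g\}\big]=\exp(-\nu^\top\Gamma'\nu/2).
\]
The vector in braces therefore has law $\cN(0,\Gamma+\eta^2\Id)$. On an extension of the space it can be written as $\xi^*+\eta\mathsf g'$, with $\xi^*\sim\cN(0,\Gamma)$ and $\mathsf g'$ standard normal.

On the event $\|V-\Gamma\|_2\le\eta^2$ we have $\sigma=\mathsf t$, because $V_r$ is increasing. On this event,
\[
\xi-\xi^*=\eta\mathsf g'-(\Gamma'-V)^{1/2}\mathsf g,\qquad0\preceq\Gamma'-V\preceq2\eta^2\Id .
\]
Apply the Gaussian tail bound to each term, conditionally on $V$ for the second. Since $1+\sqrt2<3$, the lemma follows.\qed

\end{document}
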